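# Bounded Complementarity of Storage Placement in Radial Power Networks With Synchronized Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—The value of placing energy storage in a power network need not be submodular, because devices at different buses can be complements. We ask how many devices can depend on one another when the loads rise and fall together. We consider ideal storage on a radial network whose horizon consists of common load ramps with $p$ peaks, with convex generation costs fixed along each ramp. We prove that the value of any placement is at most three times the total value of at most $4p-3$ groups per device, each containing at most $2p$ of its devices. This holds for every network size, horizon, and storage capacity, and no such bound holds for smaller groups. A single peak thus calls for pairs, whereas single-device values can miss a factor $T/2$ over $T$ periods. For fixed $p$, a greedy algorithm that adds groups has a constant-factor guarantee without any verification of submodularity, provided that devices can share a bus, their costs are site-independent, and the budget buys $4p$ devices of any type. Moreover, $O(p\varepsilon^{-1}\log T)$ representative periods preserve the value of every placement within a factor $1\pm\varepsilon$. For fixed $p$ and quadratic costs, this yields a $(1-\varepsilon)$-optimal placement in time quasi-polynomial in the problem size, the number of devices, and the ratio of the quadratic coefficients. With restricted candidate sites, constant-factor approximation is NP-hard on meshed networks, and is ruled out by the exponential time hypothesis on stars with unboundedly many peaks.**

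***Index Terms*—Approximation algorithms, complementarity, energy storage, greedy algorithms, radial networks, submodularity.**

## I. Introduction

Grid-scale storage is bought in discrete units, and network congestion makes the benefit of a unit depend on its location. It also depends on the locations of the other units. Two devices may compete for one price spread, or one may be useless without the other.

Qin, Yang, and Rajagopal [1] formulated storage placement as the budgeted maximization of a set function, the reduction in the optimal dispatch cost. When this function is submodular, a modified greedy algorithm is $(1-1/e)$-optimal. They showed by a two-bus example that submodularity can fail. They associated the failure with one load peaking while the other is in its valley, a pattern they considered unusual in planning. They also gave a test for submodularity. The test may visit exponentially many critical regions, and a negative answer leaves no guarantee.

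Their example suggests a question: *how much complementarity remains when the loads move together?* We answer it for radial networks. The remaining complementarity can be arbitrarily strong, but the number of devices that take part in it is governed by the number of load peaks.

### A. Related Work

Structural results for continuous storage sizing include those of Thrampoulidis *et al.* [2] and of Tang and Low [3], who study radial networks with loads of a common shape. Sun *et al.* [4] analyze the location of a single battery of unlimited capacity. Dvijotham *et al.* [5] motivated a greedy heuristic by conjectured submodularity, the question taken up in [1]. It is known that storage lets a line be sized for its average flow rather than its peak flow [6], and our two-bus example uses this mechanism. To our knowledge, no earlier approximation guarantee for the placement problem of [1] covers congested networks and large devices without an instance-by-instance check.

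Substitutes and complements in network flows go back to Gale and Politof [7]. General guarantees for nonsubmodular functions use the submodularity ratio [8] or the supermodular degree [9]. In our setting the former can be as small as $2/T$. Closest in spirit is the cover modularity of DeValve *et al.* [10], which bounds global changes by local ones in flexibility design. Here the local changes must involve several devices, and the task is to determine how many.

For time series aggregation with storage, Santosuosso *et al.* [11] compute bounds on the aggregation error, and Wogrin and Santosuosso [12] characterize exact aggregation through optimal dual variables. Our representative periods depend only on the ramp lengths, and their relative error bound holds for all placements at once.

We use three established techniques: level-set decomposition of convex network problems [13], monotonicity of submodular minimizers [14], and geometric coarsening of time [15].

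### B. Proposed Work and Its Contributions

We divide the horizon into ramps along which all loads move in the same direction and the generation costs are fixed. Storage is lossless and has no power limit, as in [1].

First, we show that along a ramp the available line capacity can be represented, within a factor of three, by the median period. Second, we deduce that complementarity is confined to groups of $2p$ devices, and show that $2p$ is exact. Third, we derive two placement algorithms that need no submodularity. Finally, we show that their guarantees extend neither to meshed networks nor to unboundedly many peaks. Table I summarizes the results. All proofs are in Appendixes A–C.

**TABLE I. Summary of the Results**

| Setting | Result |
|---|---|
| Radial, one rising ramp | Subadditivity up to the sharp factor $T/2$ (Theorem 3) |
| Radial, $p$ peaks | Groups of $2p$ devices suffice, smaller groups do not (Theorem 4) |
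| Radial, fixed $p$, each device costs at most $1/(4p)$ of the budget | Constant-factor greedy algorithm (Theorem 5) |
| Radial, $p$ peaks, quadratic costs | $(1-\varepsilon)$-optimal placement, with exponent $O(p\varepsilon^{-1}\log T)$ in the running time (Theorem 6) |
| Meshed with $T=2$, or star with unbounded $p$; restricted sites | Hardness of approximation (Theorem 7) |

### C. Notation

The buses form the set $\mathcal N=\{1,\dots,n\}$, and the periods are $t=1,\dots,T$, with $T\ge2$. Vector inequalities are componentwise, and $z^+=\max(z,0)$. For $y\in\mathbb R^n$ and $S\subseteq\mathcal N$, let $y(S)=\sum_{i\in S}y_i$. We write $\ell(\partial S)$ for the total capacity of the lines with exactly one end in $S$. The sum of multisets is written $X+G$.

## II. Problem Formulation

### A. Economic Dispatch With Storage Control

Except in Theorem 7(a), the network is a tree with incidence matrix $M$ and line capacities $\ell\ge0$. On a tree, the dc power flow equations reduce to flow conservation. Let $d_t\in\mathbb R^n$ be the net load and $C_{i,t}:\mathbb R\to\mathbb R$ a convex generation cost. Given storage capacities $x\ge0$ and period durations $w_t>0$, define

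$$
\begin{aligned}
J^w(x):=\min\ &\sum_{t}w_t\sum_{i}C_{i,t}(g_{i,t})\\
\text{s.t. }\ &g_t+u_t-d_t=Mf_t,\qquad |f_t|\le\ell,\\
&s_t=s_{t-1}-w_tu_t,\qquad 0\le s_t\le x,\qquad s_0=s_T=0 .
\end{aligned}\tag{1}
$$

Here $g_t$ is generation, $u_t$ is discharge, and $s_t$ is the state of charge (SOC). The value of storage is $V^w(x):=J^w(0)-J^w(x)$. The problem of interest has $w_t\equiv1$, and we then omit the superscript. A duration of zero means that the period is deleted.

In [1] the costs are quadratic, $C_{i,t}(g)=\frac12Q_{i,t}g^2+r_{i,t}g$ with $Q_{i,t}>0$, and the final SOC is free. Requiring $s_T=0$ makes no difference when the prices without storage are nonnegative, since leftover energy then never pays.

### B. Storage Placement

There are $K$ device types, and type $k$ has capacity $\bar x_k$ and cost $c_k>0$. A *placement* $X$ is a finite multiset of (bus, type) pairs whose buses belong to a given set of eligible sites. Several devices may share a bus. We write $c(X)$ for the total cost, and $V(X)$ for the value of the resulting capacity vector. The placement problem is

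$$
\mathrm{OPT}:=\max\{V(X):c(X)\le b\}.\tag{2}
$$

We assume $c_k\le b$ for all $k$, and let $N:=\lfloor b/\min_kc_k\rfloor$ be the largest affordable number of devices.

### C. Synchronized Loads

*Assumption 1 ($p$ peaks):* For some $p\ge1$, the horizon is divided into consecutive intervals $I_0,\dots,I_{2p}$, called *ramps*, of which only $I_0$ and $I_{2p}$ may be empty. On each ramp, the costs $C_{i,t}$ do not depend on $t$. The vector $d_t$ is nondecreasing on $I_q$ for odd $q$ and nonincreasing for even $q$.

A day that falls to a night valley, rises to a peak, and falls again has $p=1$. Separate morning and evening peaks give $p=2$. The loads need not be proportional, and nothing is required between ramps. In particular, one-period ramps show that *every* radial instance satisfies Assumption 1 with $p=\lfloor T/2\rfloor$. For quadratic costs, a time-varying $r_t$ can be absorbed by replacing $d_{i,t}$ with $d_{i,t}+r_{i,t}/Q_{i,t}$.

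Assumption 1 is in force throughout Sections III and IV.

## III. Structures of Optimal Cost and Prices

### A. Price Levels and Minimum Cuts

Choose $R$ larger than every feasible $|g_{i,t}|$ for the finitely many instances being compared. Let $\Theta$ be a compact interval containing all subgradients of the costs on $[-R,R]$. For a price level $\theta\in\Theta$, let $\hat g_{i,t}$ be the least minimizer of $C_{i,t}(g)-\theta g$ on $[-R,R]$. Suppressing $\theta$, define

$$
H_t(S):=\ell(\partial S)-(d_t-\hat g_t)(S),\qquad h_t(S):=H_t(S)-\min_{S'}H_t(S') .
$$

A *cut* is a sequence $\mathbf S=(S_1,\dots,S_T)$ of sets of buses. Bus $i$ *enters* the cut whenever $i\in S_{t+1}\setminus S_t$. We charge $x_i$ for each entry and write

$$
U_x(\mathbf S):=\sum_{t<T}x(S_{t+1}\setminus S_t).
$$

*Lemma 1 (Cut formula):* We have $V^w(x)=\int_\Theta F^w(x)\,d\theta$, where

$$
F^w(x):=\min_{\mathbf S}\Big[\sum_tw_th_t(S_t)+U_x(\mathbf S)\Big].\tag{3}
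$$

Suppose instead that some periods are *charge-only* ($u_t\le0$) or *discharge-only* ($u_t\ge0$). Then the formula holds with $U_x(\mathbf P)$ in place of $U_x(\mathbf S)$, where the minimum is also over sequences $\mathbf P$ with $P_t\subseteq S_t$ in charge-only periods, $P_t\supseteq S_t$ in discharge-only periods, and $P_t=S_t$ otherwise.

For $A\subseteq B$, let $h_t^{A,B}$ be the minimum of $h_t(S)$ over $A\subseteq S\subseteq B$. Let $S_t^{A,B}$ be the least minimizer, which exists because $h_t$ is submodular.

*Lemma 2 (Cuts follow the loads):*

(a) If $t,t'$ lie in one ramp and $d_t\le d_{t'}$, then $S_t^{A,B}\subseteq S_{t'}^{A,B}$ and, for all $S,S'$,

$$
h_t(S\cap S')+h_{t'}(S\cup S')\le h_t(S)+h_{t'}(S').\tag{4}
$$

(b) Some minimizer of (3) is nondecreasing on every rising ramp and nonincreasing on every falling ramp.

(c) With the minimum over pairs $A_q\subseteq B_q$, and with empty ramps omitted,

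$$
F^w(x)=\min\Big[\sum_q\sum_{t\in I_q}w_th_t^{A_q,B_q}+U_x(B_0,A_0,A_1,B_1,B_2,A_2,\dots)\Big].\tag{5}
$$

### B. Representative Periods

Formula (5) separates the durations from the storage capacities. This lets us change the durations with an error bound that is uniform in $x$.

*Theorem 1:* Let $0<\alpha\le1\le\alpha'$. Suppose that every initial segment and every final segment of every ramp has total duration between $\alpha$ and $\alpha'$ times its number of periods. Then $\alpha V(x)\le V^w(x)\le\alpha'V(x)$ for all $x\ge0$.

*Corollary 1:* For $0<\varepsilon<1$, there are integer durations $w$, depending only on $\varepsilon$ and the ramp lengths, of which $O(p\varepsilon^{-1}\log T)$ are nonzero, such that

$$
(1-\varepsilon)V(x)\le V^w(x)\le(1+\varepsilon)V(x)\qquad\text{for all }x\ge0 .
$$

### C. Charging and Discharging Windows

In (1), one device can hand energy to another in any period. We now allow such handovers only once per ramp.

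For $q=1,\dots,2p-1$, the *pivot* $\tau_q$ is the $\lceil|I_q|/2\rceil$th period of $I_q$. Give it duration $|I_q|$, and give all other periods duration one. The pivots divide the other periods into $2p$ possibly empty *windows*. Make the odd-numbered windows, which surround the valleys, charge-only. Make the even-numbered windows discharge-only.

Let $W(x)$ be the value of storage in this modified problem. Evaluating $W$ takes one convex program of the same size as (1).

*Theorem 2:* For all $x\ge0$, we have $V(x)\le W(x)\le3V(x)$.

## IV. Complementarity of Placement Value Function

### A. Two-Bus Network

*Example 1:* Join two buses by a line of capacity one, and let both have cost $C(g)=g^+$. The loads are $d_1=(-T,0)$, $d_T=(0,T)$, and zero in between, so they form one rising ramp.

A device of capacity $T$ at bus 1 can store the whole initial surplus, but only one unit can cross the line in period $T$. Its value is 1. A device at bus 2 can obtain only one unit of the surplus, so its value is also 1. Together, the devices send one unit across the line in every period, and their value is $T$.

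Thus, synchronized loads do not give submodularity. The example is extremal for one ramp.

*Theorem 3:* If the horizon is a single rising ramp, then for any capacity vectors $y^1,\dots,y^m\ge0$,

$$
V\Big(\sum_jy^j\Big)\le\frac T2\sum_jV(y^j).
$$

Example 1 attains equality.

The example also defeats Algorithm 2 of [1], which enumerates three initial devices and then adds one device at a time. Take unit-cost devices of capacity $T$ and an even budget $b$. Use $b/2$ copies of Example 1 and $b$ further buses with loads $(-2,0,\dots,0,2)$, connected by lines of capacity zero. An unused further bus offers a gain of 2, so the algorithm never starts a new copy after its first three devices. It obtains at most $3T+2b$, while $\mathrm{OPT}\ge bT/2$. The ratio tends to zero as $b$ and $T$ grow.

*Remark 1:* Examples with cost $g^+$ are limits of quadratic instances. Give the bus cost $g^2/\eta$, and attach two ineligible buses with zero load and costs $\eta g^2$ and $g+\eta g^2$ by lines of capacity $R$. As $\eta\to0$, the three generators act as one with cost $g^+-R$ for $|g|\le2R$. The value of each placement therefore converges to its value in the example.

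### B. Groups of Devices

Our main result shows that, up to a constant factor, a single peak produces no complementarity beyond pairs.

*Theorem 4 (Groups of $2p$ devices):*

(a) Every placement $O$ has at most $(4p-3)|O|$ sub-placements $G_j$, each with at most $2p$ devices, such that

$$
V(O)\le3\sum_jV(G_j).
$$

(b) For all integers $p,m\ge1$, there is an instance with $p$ peaks in which some placement of $2p$ devices has value at least $m$, while every placement of fewer devices has value at most $16p^2$.

For example, with one peak, some two devices of $O$ earn at least $V(O)/(3|O|)$ on their own. Part (a) follows from the next lemma, which also provides a replacement for diminishing returns.

*Lemma 3 (Group exchange):* For any placements $X$ and $O\ne\emptyset$, there are groups $G_j\subseteq O$ of at most $2p$ devices with the following properties. Each group has an *owner* among its members, no device owns more than $4p-3$ groups, and

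$$
\sum_j\big[W(X+G_j)-W(X)\big]\ge\frac{W(O)}{2p+1}-W(X).\tag{6}
$$

If $X=\emptyset$, then also $\sum_jW(G_j)\ge W(O)$. Both inequalities remain true if every member of each group is replaced by a device of its owner's type at the same bus.

### C. Group Greedy Algorithm

> **Algorithm 1:** Group greedy placement.
>
> 1. Set $X\leftarrow\emptyset$.
> 2. While $c(X)\le b-2p\max_kc_k$, do the following. Among the nonempty placements $G$ of at most $2p$ devices of one type, choose one maximizing $[W(X+G)-W(X)]/c(G)$, and set $X\leftarrow X+G$.
> 3. Return $X$.

For fixed $p$, the algorithm evaluates $W$ at most $O(NKn^{2p})$ times.

*Theorem 5:* Suppose that $c_k\le b/(4p)$ for all $k$, and let $\beta:=2p(4p-3)$. Algorithm 1 returns a placement with $c(X)\le b$ and

$$
V(X)\ge\frac{1-e^{-1/(2\beta)}}{3(2p+1)}\,\mathrm{OPT}.
$$

For $p=1$, the factor exceeds $1/41$.

The constant is far below $1-1/e$, but it does not depend on the network, the horizon, or the device sizes. The algorithm ranks groups by $W$, while its guarantee concerns the true value $V$.

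### D. Near-Optimal Placement

At a higher computational cost, the factor $1-1/e$ can be exceeded, and no restriction on the device costs $c_k$ is needed.

*Theorem 6:* Suppose that the generation costs are quadratic, and let $\kappa:=\max Q_{i,t}/\min Q_{i,t}$. For $0<\varepsilon<1$, a placement with $c(X)\le b$ and $V(X)\ge(1-\varepsilon)\mathrm{OPT}$ can be found in time

$$
(nTN\kappa/\varepsilon)^{O(p\varepsilon^{-1}\log T)}
$$

times a polynomial in the input length.

## V. Meshed Networks and Many Peaks

In the densest $k$-subgraph problem, one chooses $k$ vertices of a graph so as to induce the most edges. The reductions below use a proper subset of the buses as eligible sites, an option included in the model of [1].

*Theorem 7:* Consider problem (2) with one device type and time-invariant generation costs.

(a) On meshed dc networks, achieving the approximation ratio $2^{-n}$ is NP-hard, even with quadratic costs, $T=2$, and $d_1\le d_2$.

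(b) On stars with piecewise linear costs, a polynomial-time algorithm with ratio $\rho(p)$ gives a polynomial-time algorithm with ratio $\frac23\rho(p)$ for densest $k$-subgraph on graphs with $p$ edges.

Under the exponential time hypothesis, there is a constant $c>0$ such that densest $k$-subgraph on $\nu$ vertices has no polynomial-time algorithm with ratio $\nu^{-1/(\log\log\nu)^c}$ [16]. Under that hypothesis, part (b) excludes a constant ratio in polynomial time when $p$ is unbounded.

## VI. Conclusion

On a radial network with ideal storage and $p$ synchronized load peaks, complementarity is confined, up to a factor of three, to groups of $2p$ devices. For fixed $p$, this structure gives placement guarantees that can be read from the input data, with no verification of submodularity. We have not determined the best constants. It also remains open whether the group greedy algorithm keeps a constant guarantee when it ranks groups by $V$, and whether the results extend to lossy storage.

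## Appendix A: Proofs for Section III

*Proof of Lemma 1:* Let $\theta_0=\min\Theta$. For $|g|\le R$, convexity gives

$$
C_{i,t}(g)=C_{i,t}(-R)+\theta_0(g+R)+\int_\Theta(g-\hat g_{i,t})^+\,d\theta .
$$

The total generated energy is fixed by (1). Hence the objective is a constant plus the integral of the left side of (7) below. For every feasible dispatch and every admissible pair $(\mathbf S,\mathbf P)$,

$$
\begin{aligned}
\sum_{t,i}w_t(g_{i,t}-\hat g_{i,t})^+&\ge\sum_tw_t(g_t-\hat g_t)(S_t)\\
&\ge-\sum_tw_t\big[H_t(S_t)+u_t(S_t)\big]\\
&\ge-\sum_tw_t\big[H_t(S_t)+u_t(P_t)\big]\\
&\ge-\sum_tw_tH_t(S_t)-U_x(\mathbf P).
\end{aligned}\tag{7}
$$

The last step uses $\sum_tw_tu_t(P_t)=\sum_{t<T}[s_t(P_{t+1})-s_t(P_t)]$.

Take an optimal dispatch, with prices $\lambda_{i,t}$ and multipliers $\pi_{i,t}$ for the storage dynamics. These exist because the constraints are polyhedral. The optimality conditions are as follows.

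- We have $\lambda_{i,t}\in\partial C_{i,t}(g_{i,t})$, and a line between unequal prices is saturated toward the higher one.
- We have $s_{i,t}=x_i$ if $\pi_{i,t+1}>\pi_{i,t}$, and $s_{i,t}=0$ if $\pi_{i,t+1}<\pi_{i,t}$.
- We have $\pi=\lambda$ in unrestricted periods, $\pi\le\lambda$ in charge-only periods, and $\pi\ge\lambda$ in discharge-only periods, with equality wherever $u_{i,t}\ne0$.

For $\theta$ different from all these multipliers, the sets $S_t=\{i:\lambda_{i,t}>\theta\}$ and $P_t=\{i:\pi_{i,t}>\theta\}$ therefore give equality throughout (7). Thus, the optimal cost is a constant minus $\int_\Theta\min[\sum_tw_tH_t(S_t)+U_x(\mathbf P)]\,d\theta$. For $x=0$, the minimum is $\sum_tw_t\min H_t$. Subtracting proves the lemma. ∎

*Proof of Lemma 2:* (a) The function $H_t$ is submodular, and $H_{t'}(S)=H_t(S)-(d_{t'}-d_t)(S)$. Since $(d_{t'}-d_t)(S\cup S')\ge(d_{t'}-d_t)(S')$, inequality (4) follows. Applied to $S_t^{A,B}$ and $S_{t'}^{A,B}$, it shows that their intersection is a minimizer in period $t$. This gives the inclusion.

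(b) Choose a minimizer with the least $\sum_t|S_t|$. Let $t,t'$ be adjacent periods of a ramp, with $t'=t+1$ if it rises and $t'=t-1$ if it falls. Consider replacing $S_t$ by $S_t\cap S_{t'}$, or instead replacing $S_{t'}$ by $S_t\cup S_{t'}$.

Either change copies the membership of some buses from an adjacent period, so it does not increase $U_x$. By optimality, the resulting changes in $h_t$ and $h_{t'}$ are both nonnegative. By (4), their sum is nonpositive, so both vanish. Minimality now gives $S_t\subseteq S_{t'}$.

(c) Given the cut in (b), let $A_q$ and $B_q$ be its smallest and largest sets on $I_q$. This proves "$\ge$" in (5).

Conversely, given the pairs, use the cut $S_t^{A_q,B_q}$ on $I_q$. By (a), the membership sequence of each bus is, up to repetitions, a subsequence of its membership sequence in $(B_0,A_0,A_1,B_1,\dots)$. It therefore has no more entries. ∎

*Proof of Theorem 1:* Fix a ramp and sets $A\subseteq B$, and write

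$$
h_t^{A,B}=h_t^{A,\mathcal N}+\big(h_t^{A,B}-h_t^{A,\mathcal N}\big).
$$

Both terms are nonnegative. Let $d_t\le d_{t'}$, and apply (4) with $S=S_t^{A,\mathcal N}$.

- Taking $S'$ with $h_{t'}(S')=0$ gives $h_{t'}^{A,\mathcal N}\le h_t^{A,\mathcal N}$.
- Taking $S'=S_{t'}^{A,B}$ gives $h_t^{A,B}+h_{t'}^{A,\mathcal N}\le h_t^{A,\mathcal N}+h_{t'}^{A,B}$.

Hence both terms are monotone along the ramp. It follows that $t\mapsto h_t^{A,B}$ is a nonnegative combination of indicators of initial and final segments. Its $w$-weighted sum thus lies between $\alpha$ and $\alpha'$ times its unweighted sum. Substitute this into (5), use $\alpha\le1\le\alpha'$ for the storage term, and integrate. ∎

*Proof of Corollary 1:* Split each ramp into two halves whose lengths differ by at most one. Starting from the outer end of each half, form consecutive blocks. A block that starts after $j$ periods has length $1+\lfloor\varepsilon j\rfloor$, truncated at the end of the half. This produces $O(\varepsilon^{-1}\log T)$ blocks per ramp. Keep one period of each block, with duration equal to the block length.

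A block's length minus one is at most $\varepsilon$ times the number of periods of the ramp on either side of it. An initial or final segment splits at most one block, so its duration is within a factor $1\pm\varepsilon$ of its number of periods. Apply Theorem 1. ∎

*Proof of Theorem 2:* A pivot adds $|I_q|-1$ to the duration of its ramp. Any initial or final segment containing it has at least $|I_q|/2$ periods. Theorem 1 gives $V^w\le3V$, and the window restrictions give $W\le V^w$.

For the lower bound, fix $\theta$ and a minimizing pair $(\mathbf S,\mathbf P)$ for $W$ in Lemma 1. We construct a cut $\mathbf S'$ for $V$ of no greater cost. Put $S'_{\tau_q}=Z_q:=S_{\tau_q}$, and set $Z_0=\mathcal N$ and $Z_{2p}=\emptyset$. Prepending $Z_0$ and appending $Z_{2p}$ to a sequence does not change $U_x$.

Window $j$ consists of a final part of $I_{j-1}$ and an initial part of $I_j$. For $t\in I_q$ in this window, define

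$$
S'_t=\begin{cases}S_t^{A,\mathcal N}\cap Z_q,&j\text{ odd, where }A=\bigcap P_{t'},\\[2pt] S_t^{\emptyset,B}\cup Z_q,&j\text{ even, where }B=\bigcup P_{t'}.\end{cases}
$$

The intersection and union range over the periods $t'$ of the window, and equal $\mathcal N$ and $\emptyset$ if it is empty.

For $1\le q\le2p-1$, we have $d_t\le d_{\tau_q}$ and $S_t\supseteq A$ in an odd window. In an even window, we have $d_t\ge d_{\tau_q}$ and $S_t\subseteq B$. In both cases, (4) gives

$$
h_t(S'_t)\le h_t(S_t)+h_{\tau_q}(Z_q).
$$

On $I_0$ and $I_{2p}$, the inequality holds without the last term. Summing yields $\sum_th_t(S'_t)\le\sum_tw_th_t(S_t)$.

It remains to compare entries on the stretch from $Z_{j-1}$ to $Z_j$. By Lemma 2(a), $\mathbf S'$ is monotone on each of the two parts, in opposite directions. A bus therefore enters it at most once on the stretch.

- For odd $j$, it can enter only if it belongs to $Z_j\setminus(Z_{j-1}\cap A)$.
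- For even $j$, it can enter only if it belongs to $(B\cup Z_j)\setminus Z_{j-1}$.

In either case, it also enters $\mathbf P$ on that stretch. Hence $U_x(\mathbf S')\le U_x(\mathbf P)$, and integration gives $V\le W$. ∎

## Appendix B: Proofs for Section IV

*Proof of Theorem 3:* Fix $\theta$. Let $\mathbf S^j$ be a nondecreasing optimal cut for $y^j$, and let $S^*_t=S_t^{\emptyset,\mathcal N}$. Define the nondecreasing sequences

$$
B_t=S_t^*\cup\bigcup_jS_t^j,\qquad A_t=S_t^*\cap\bigcap_jS_t^j,
$$

and put $a_t=h_t(A_t)$ and $b_t=h_t(B_t)$. Since $h_t$ is nonnegative and submodular, with $h_t(S_t^*)=0$,

$$
a_t+b_t\le\sum_j\big[h_t(S_t^*\cap S_t^j)+h_t(S_t^*\cup S_t^j)\big]\le\sum_jh_t(S_t^j).\tag{8}
$$

Consider the cuts $S'_t=B_t\cap A_T$ and $S''_t=A_t\cup B_1$. Both are nondecreasing, and only the buses in $A_T\setminus B_1$ enter them. These buses enter every $\mathbf S^j$. For the capacity vector $\sum_jy^j$, each of the two cuts therefore has storage term at most $\sum_jU_{y^j}(\mathbf S^j)$.

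For $1<t<T$, inequality (4) gives $h_t(S'_t)\le b_t+a_T$ and $h_t(S''_t)\le a_t+b_1$. At the ends, we have $h_T(S'_T)=a_T$, $h_1(S''_1)=b_1$, and $h_1(S'_1)+h_T(S''_T)\le b_1+a_T$. Consequently,

$$
\sum_t\big[h_t(S'_t)+h_t(S''_t)\big]\le T(b_1+a_T)+\sum_{1<t<T}(a_t+b_t)\le T\sum_t(a_t+b_t).
$$

By (8), the better of the two cuts shows that $F(\sum_jy^j)\le\frac T2\sum_jF(y^j)$. Integrate over $\theta$. ∎

*Proof of Lemma 3:* We first express $W$ as a network flow problem. The nodes are the pairs $(i,t)$ and a *ground* node. There are three kinds of arcs.

- A *generator arc* joins the ground to each $(i,t)$.
- A *line arc* represents each line in each period.
- A device at bus $i$ has a *shift arc* $(i,t)\to(i,t')$ whenever $t<t'$, charging is allowed at $t$, and discharging is allowed at $t'$.

Generator and line arcs carry signed deviations, in energy, from a fixed optimal dispatch without storage. Shift arcs carry nonnegative flow. The total flow on a device's arcs spanning an instant is its SOC, which is bounded by its capacity.

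Circulations in this network represent exactly the dispatches allowed in $W$. Indeed, given a dispatch, divide the SOC at each bus among its devices in proportion to capacity, and release energy first in, first out. In the resulting circulation, no device both charges and discharges in the same period.

Let $E(\varphi)$ be the change in generation cost, set to $+\infty$ if a line limit is violated. It is a sum of convex functions of the generator and line flows, each vanishing at zero. The value $W$ is the maximum of $-E$ over feasible circulations. If $E(\varphi)<\infty$ and the vectors $\psi_j$ never have opposite signs on an arc, convexity gives

$$
\sum_j\big[E(\varphi+\psi_j)-E(\varphi)\big]\le E\Big(\varphi+\sum_j\psi_j\Big)-E(\varphi).\tag{9}
$$

We also use the standard decomposition of a circulation into weighted simple cycles that follow its signs. The number of cycles is at most the number of arcs [17].

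*Step 1: Pieces.* Let $\varphi$ and $\varphi^*$ be optimal for $X$ and $O$, constructed as above, with separate shift arcs for the two placements. Take $\varphi=0$ if $X=\emptyset$.

Decompose $\varphi^*-\varphi$ into cycles. They traverse the shift arcs of $O$ forward and those of $X$ backward. Each cycle contains the ground or an arc of $X$, since the lines form a tree and forward shift arcs advance time. Delete the arcs of $X$ and cut the cycles at the ground. We call the resulting weighted paths, possibly of length zero, *pieces*.

Each piece starts at the ground or just after a deleted arc, and ends at the ground or just before a deleted arc. For each deleted arc $a$, the pieces starting after it have total weight $\varphi_a$, as do those ending before it.

Consecutive shift arcs of a piece meet in a period that allows both discharging and charging, which must be a pivot. A piece thus has at most $2p$ shift arcs. For the same reason, every cycle $\Gamma$ in a decomposition of $\varphi$ passes through the ground and has $\nu(\Gamma)\le2p$ shift arcs.

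*Step 2: Reducing the number of handovers.* Split each piece with at least two shift arcs into three parts. Its *prefix* runs through the first shift arc, its *suffix* begins with the last shift arc, and its *core* lies between them. Give the core a 0–1 signature with the following coordinates for each device $\omega\in O$.

- For $1\le q\le2p-1$, one coordinate indicates that the prefix ends, or the suffix begins, with an arc of $\omega$ at $\tau_q$.
- For $1\le q\le2p-2$, one coordinate indicates that the core contains an arc of $\omega$ spanning $[\tau_q,\tau_{q+1}]$.

Each device has $4p-3$ coordinates. By Carathéodory's theorem for cones, we can reweight the cores, preserving the weighted sum of their signatures, so that the signatures of the surviving cores are linearly independent.

A coordinate of the first kind counts only prefixes or only suffixes, because $\omega$ does not both discharge and charge at $\tau_q$. Its total is preserved. We can therefore split the original prefixes and suffixes and reattach them to the surviving cores, matching device and pivot.

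The coordinates of the second kind show that every device keeps its total SOC trajectory. The generator flows are also unchanged. So the net injection into the lines is unchanged at every node, and *on a tree the injections determine the line flows*. Thus, the new pieces still sum to $\varphi^*-\varphi$ on all generator and line arcs, and they still follow its signs.

*Step 3: Groups.* The matrix of surviving signatures has a nonsingular square submatrix using all the cores. A nonzero term of its determinant assigns to each core a distinct coordinate at which its signature is one.

For each surviving core, form the group of devices appearing in its signature. Its owner is the device of the assigned coordinate. Add the group $\{\omega\}$ for each device $\omega$ that owns no group yet. Every group has at most $2p$ members, and no device owns more than $4p-3$ groups.

Assign each piece with a core to that core's group. Assign a piece with one shift arc to a group owned by the arc's device, and a piece with no shift arc to any group. Let $\psi_j$ be the sum of the pieces assigned to $G_j$.

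The flow $\psi_j$ uses only shift arcs of $G_j$ and respects their devices' capacities. A member other than the owner holds at most the weight of the group's core. The owner holds that whole weight at some instant. Hence $\psi_j$ also respects the capacities after every member is given the owner's type.

If $X=\emptyset$, each $\psi_j$ is a circulation, and (9) gives $\sum_jE(\psi_j)\le E(\varphi^*)$. This proves $\sum_jW(G_j)\ge W(O)$.

*Step 4: Closing the pieces.* Fix a cycle decomposition of $\varphi$, with each cycle $\Gamma$ including its weight. We close each piece through the ground by undoing part of $\varphi$.

Suppose that a piece of weight $z$ starts after the deleted arc $a$. Take the portions of the cycles through $a$ that run from $a$ to the ground, including $a$. Scale them by $z/\varphi_a$ and subtract them. If the piece ends before $a$, do the same with the portions running from the ground through $a$.

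Let $\rho_j$ be the total subtracted for group $j$. Then $\psi_j-\rho_j$ is a circulation, and $\rho_j$ follows the signs of $\varphi$. Each cycle $\Gamma$ is subtracted once for each of its shift arcs, with that arc counted twice. Therefore,

$$
\sum_j\rho_j\le(2p+1)\varphi\ \text{ on shift arcs},\qquad \sum_j\rho_j=2p\,\chi\ \text{ on the other arcs},
$$

where $\chi:=\sum_\Gamma\nu(\Gamma)\Gamma/(2p)$.

The circulation $\chi$ lies between $0$ and $\varphi$ on every arc. It is thus feasible for $X$, and $E(\chi)\ge E(\varphi)$. By (9) applied at zero, $E(\chi)+E(\varphi-\chi)\le E(\varphi)$. Hence $E(\varphi-\chi)\le0$.

Now define

$$
\varphi_j:=\varphi+\frac{\psi_j-\rho_j}{2p+1}=\frac{1}{2p+1}(\varphi+\psi_j)+\frac{2p}{2p+1}\Big(\varphi-\frac{\rho_j}{2p}\Big).
$$

This circulation satisfies the storage constraints of $X+G_j$, with either choice of types. It satisfies the line limits because both vectors in the convex combination do. Convexity and two applications of (9) give

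$$
\begin{aligned}
\sum_j\big[E(\varphi_j)-E(\varphi)\big]&\le\frac{E(\varphi^*)-E(\varphi)}{2p+1}+\frac{2p\,[E(\varphi-\chi)-E(\varphi)]}{2p+1}\\
&\le\frac{E(\varphi^*)}{2p+1}-E(\varphi).
\end{aligned}
$$

Since $W(X+G_j)\ge-E(\varphi_j)$, this is (6). ∎

*Proof of Theorem 4:* (a) Theorem 2 and Lemma 3 with $X=\emptyset$ give

$$
V(O)\le W(O)\le\sum_jW(G_j)\le3\sum_jV(G_j).
$$

(b) Take the path $1,\dots,2p$, with unit line capacities and costs $g^+$. For $q=1,\dots,2p-1$, *plateau* $q$ consists of $m$ identical periods. Its loads are those served, with zero generation, by unit flow on every line $i\to i+1$ except $q\to q+1$, which carries nothing. These loads lie in $\{-1,0,1\}$.

Before, between, and after the plateaus, insert single periods that are alternately valleys, with all loads $-1$, and peaks, with all loads $+1$. Start with a valley. Lower the load of bus 1 by $m$ in the first valley, and raise the load of bus $2p$ by $m$ in the last peak. Each inserted period forms a ramp with the plateau following it, and the last peak forms $I_{2p}$.

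Place a device of capacity $m$ at every bus. The extra initial surplus can move from bus $q$ to bus $q+1$ during plateau $q$, and finally serve the extra load. The value is at least $m$.

A placement with fewer than $2p$ devices misses some bus $j$. Apply Lemma 1 with $\Theta=[0,1]$ and $\hat g=0$ in its interior. Use only the sets $\{j,\dots,2p\}$ and $\{j+1,\dots,2p\}$, so that the storage term is zero.

On plateau $q$, we have $\min H_t=0$, and $H_t(\{i,\dots,2p\})=0$ for every $i\ne q+1$, including the empty set $i=2p+1$. So one of our two sets has $h_t=0$. In an inserted period, $|H_t|\le4p$ if the extra loads are ignored. Choose the set excluding bus 1 in the first valley, and the set including bus $2p$ in the last peak. Then $h_t\le8p$ in each of the $2p$ inserted periods, so the value is at most $16p^2$. ∎

*Proof of Theorem 5:* Each group costs at most $2p\max_kc_k\le b/2$. The algorithm therefore stops with $b/2\le c(X)\le b$.

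Let $O$ be optimal for (2), and put $D=W(O)/(2p+1)-W(X)$. In Lemma 3, give each group its owner's type. The groups then have total cost at most $\beta b$. If $D>0$, inequality (6) shows that some group gains at least $D/(\beta b)$ per unit cost.

As in the usual budgeted greedy analysis [18], adding the chosen group $G$ multiplies $D^+$ by at most $e^{-c(G)/(\beta b)}$. At termination,

$$
W(X)\ge\big(1-e^{-1/(2\beta)}\big)\frac{W(O)}{2p+1}.
$$

Theorem 2 completes the proof. ∎

*Proof of Theorem 6:* We prove the ratio $1-4\varepsilon$ for $\varepsilon<1/4$, after which $\varepsilon$ can be rescaled. Pass to the instance of Corollary 1. It has $T'=O(p\varepsilon^{-1}\log T)$ periods, with $T'\le T$ and $1\le w_t\le T$. Denote its optimum by $\mathrm{OPT}^w$ and its prices without storage by $\lambda$.

Use the network in the proof of Lemma 3, without windows and with shift arcs only between consecutive periods. For an affordable placement, it has at most $(2n+N)T$ arcs. By flow conservation,

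$$
E(\varphi)=\sum_{i,t}\frac{Q_{i,t}\varphi_{i,t}^2}{2w_t}+\sum_{ij,t}(\lambda_{i,t}-\lambda_{j,t})\varphi_{ij,t}-\sum_{i,\,t<T'}(\lambda_{i,t+1}-\lambda_{i,t})s_{i,t},\tag{10}
$$

where $\varphi_{i,t}$ and $\varphi_{ij,t}$ are the generator and line deviations. Every line term is nonnegative for a feasible deviation.

*Scale.* Let $\Lambda$ be the largest increment $\lambda_{i,t+1}-\lambda_{i,t}$ at an eligible bus. If no increment is positive, every placement has value zero. Otherwise, set

$$
\sigma=\min\Big\{\max_k\bar x_k,\ \frac{\Lambda}{2Q_{\max}}\Big\}.
$$

Shifting $\sigma$ units with one device shows that $\mathrm{OPT}^w\ge\Lambda\sigma-Q_{\max}\sigma^2\ge\Lambda\sigma/2$.

Decompose an optimal circulation for an optimal placement into at most $(2n+N)T$ cycles. Cycles without storage have nonnegative cost, so (9) lets us discard them. Let $z$ be the total weight of the others. The storage capacities give $z\le TN\max_k\bar x_k$.

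The generator deviations have total magnitude $2z$. Thus, $E\le0$ and the Cauchy–Schwarz inequality give $2Q_{\min}z^2/(nT^2)\le T\Lambda z$. Combining the two bounds,

$$
z\le L\sigma,\qquad L:=TN+nT^3\kappa .
$$

*Rounding.* Round each cycle weight down to a multiple of

$$
\delta:=\frac{\varepsilon\sigma}{2(2n+N)T^2}.
$$

The circulation remains feasible, and the first two sums in (10) do not increase. The storage term increases by at most $(2n+N)T\cdot\delta T\Lambda\le\varepsilon\,\mathrm{OPT}^w$. All flows are now multiples of $\delta$ of magnitude at most $L\sigma$. We may therefore round the device capacities down to multiples of $\delta$ as well.

Root the tree. Assign each term of (10) to its bus, and each line term to the line's child end. Round the total at each bus up to a multiple of $\varepsilon\Lambda\sigma/(2n)$. This loses at most another $\varepsilon\,\mathrm{OPT}^w$.

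The negative terms in (10) have total magnitude at most $T\Lambda L\sigma$, and the sum of all terms is nonpositive. Hence, for this solution, the rounded total over any set of buses has magnitude at most $(TL+1)\Lambda\sigma$. Only polynomially many rounded totals need be considered.

*Dynamic program.* For each subtree, each grid vector of $T'$ flows on its parent line, and each rounded total, record the least investment that realizes them. Merge the children of a bus one at a time, keeping the partial sum of their flow vectors in the state.

At the bus itself, enumerate the grid SOC vectors with entries at most $L\sigma$, allowing only zero at ineligible buses. Power balance determines the generation. The least investment supplying the required capacity is a knapsack problem on the polynomial-size grid. The total work is $(nTN\kappa/\varepsilon)^{O(T')}$ times a polynomial in the input length.

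The best root entry with investment at most $b$ gives $V^w(X)\ge(1-2\varepsilon)\mathrm{OPT}^w$. By Corollary 1,

$$
V(X)\ge\frac{(1-2\varepsilon)(1-\varepsilon)}{1+\varepsilon}\,\mathrm{OPT}\ge(1-4\varepsilon)\,\mathrm{OPT}.\qquad∎
$$

## Appendix C: Proofs for Section V

*Proof of Theorem 7(a):* We reduce from exact cover by 3-sets with $3k$ elements, which is NP-complete [19]. Create a bus $0$, a bus for each element, and a bus for each set. Only the set buses are eligible. Devices have unit capacity and unit cost, and $b=k$.

Let $\eta=2^{-n-2}/n^2$. Join each element to bus $0$ and to the sets containing it by lines of capacity one. Join every two elements by a line of capacity $\eta$. All reactances are one, so each line flow equals a difference of voltage angles. Bus $0$ has loads $(-1,1)$ and cost $g^2/2$. Every other bus has zero load and cost $g^2/\eta^2$.

Serving the load locally costs 1, so an optimal dispatch has $|g_{i,t}|\le\eta$ for all $i\ne0$. Suppose that the sets holding devices leave an element $e$ uncovered. The element angles differ by at most $\eta$. The balance equation at a set containing $e$, which has no device, then puts its angle within $\eta$ of the angle of $e$.

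By the balance equation at $e$, the line from $e$ to $0$ carries at most $(n-1)\eta$. Every line at bus $0$ therefore carries at most $n\eta$, and $|g_{0,t}|\ge1-n^2\eta$ in both periods. The dispatch cost is at least $1-2n^2\eta=1-2^{-n-1}$. This applies in particular to the empty placement.

Thus, an affordable placement that is not an exact cover has value at most $2^{-n-1}$. For an exact cover, let each device charge $1/k$ in period 1 and discharge it in period 2. All element angles are then equal, the dispatch is feasible, and its cost is zero. Its value exceeds $1/2$. An algorithm with ratio $2^{-n}$ must therefore return an exact cover whenever one exists. ∎

*Proof of Theorem 7(b):* Given a graph with edges numbered $1,\dots,p$, form a star with one eligible leaf per vertex and an ineligible center. All lines have capacity one. Put $m=2p$. Devices have capacity $m$ and unit cost, and $b=k\ge2$. Every bus has cost

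$$
C(g)=\sum_{e=1}^p(g-em)^+ .
$$

The horizon consists of days $e=p,p-1,\dots,1$, each with $m$ periods. On day $e$, corresponding to the edge $uv$, all loads equal $em$, with two exceptions. The load at $u$ is lower by $m$ in the first period, and the load at $v$ is higher by $m$ in the last. The first $m-1$ periods of each day form a rising ramp, and its last period forms a falling ramp. There are thus $p$ peaks.

For $\theta\in(e-1,e)$, we have $\hat g=em$. Then $h_t(\mathcal N)=0$ on all earlier days and $h_t(\emptyset)=0$ on all later days. So (3) equals the value of day $e$ alone with cost $(g-em)^+$.

This value is at most $m$, by the empty cut. It equals $m$ if both $u$ and $v$ have a device, as in Example 1. Otherwise, it is at most 1:

- If $u$ has no device, use $\mathcal N\setminus\{u\}$ in the first period and $\mathcal N$ afterward.
- If $v$ has no device, use $\{v\}$ in the last period and $\emptyset$ before it.

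Let $\mu(X)$ count the edges with devices at both ends. Integrating over $\Theta=[0,p]$ gives

$$
m\,\mu(X)\le V(X)\le m\,\mu(X)+p .
$$

If the densest $k$-subgraph has $\mu^*$ edges, a placement with ratio $\rho$ has $\mu(X)\ge\rho\mu^*-\frac12$. The better of its vertex set and a single edge induces at least $\frac23\rho\mu^*$ edges. ∎
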